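\documentclass[10pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Spatial Correlation Replaces Spatial Coupling in Multi Terminal Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With i.i.d. Gaussian matrices, multi-terminal approximate message passing (MAMP) can need far more measurements than the optimal decoder. The known remedy is to couple the matrices spatially. In this paper, it is shown that in a dense sensor network the source supplies the coupling by itself. Let the terminals observe an arbitrary stationary field of finite variance on $\mZ^D$. Let $\omega$ be the root mean square difference between neighboring terminals and $\sigma^2$ the measurement noise variance. Every terminal uses a plain i.i.d. Gaussian matrix, and one bounded group of terminals, the seed, is oversampled. Then MAMP at any rate above $(1+\omega/\sigma)^2\rho$ does asymptotically as well as the optimal decoder at rate $\rho$. For every mean square continuous field, this factor tends to one as the sensors become dense.

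For a Poisson field of smooth pulses with intensity $\nu$, the low distortion threshold of dense seeded networks is exactly $(D+1)\nu$ measurements per unit time and volume. Without the seed, MAMP needs at least of the order of $\nu\log(1/\nu)$, however dense the sensors are.
\end{abstract}

\begin{IEEEkeywords}
Multi-terminal approximate message passing (MAMP), Gaussian measurement matrices, Spatial coupling, Threshold saturation, Sensor networks, Stationary random fields.
\end{IEEEkeywords}

\section{Introduction}
Let $X=(X_i)_{i\in\mZ^D}$ be a random field, and let a finite set $\Lambda\subset\mZ^D$ of terminals observe $n$ independent snapshots of it. Terminal $i$ sees only its own time series $x_i\in\mR^n$ and reports
\begin{align}\label{model}
y_i=A_ix_i+\sigma w_i\in\mR^{m_i},\qquad m_i=\lceil\rho_in\rceil .
\end{align}
The entries of $A_i$ are $\mathsf N(0,1/n)$, those of $w_i$ are $\mathsf N(0,1)$, and all of them are independent of each other and of the source. A fusion center that knows the matrices and the law of $X$ must estimate all the $x_i$. We call $\rho_i>0$ the rate of terminal $i$, and we always let $n\to\infty$ first.

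Haghighatshoar \cite{H} introduced the MAMP algorithm for this problem, extending \cite{DMM,BM}. His simulations show a large gap between the rates that MAMP needs and the Slepian--Wolf type region given by the R\'enyi information dimension \cite{HA}. For linearly correlated sources he closes the gap by giving every terminal a spatially coupled matrix. He also argues that placing sensors densely is wasteful, since their readings become redundant.

Two different things are called spatial in \cite{H}. One is the correlation between sensors, which is a property of the environment. The other is the coupling, which is a band structure imposed on the time axis of each sensor. We ask whether the first can do the work of the second. Can a decoding wave travel from sensor to sensor and bring MAMP to the performance of the optimal decoder, although no matrix is coupled?

Threshold saturation by spatial coupling was proved for LDPC codes in \cite{KRU}. For compressed sensing it was predicted in \cite{KMSSZ} and proved in \cite{DJM}, and it extends to generalized linear models \cite{PHV}. General coupled recursions are treated by potential functions in \cite{YJNP,TTK}. In several dimensions, decoding from a bounded seed was proposed in \cite{OKT} and recently proved by Kasai \cite{K} for codes on the erasure channel. In all these works the designer links copies of a base system through an averaging window, and the saturation theorems require the window to be wide.

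For uncoupled matrices and jointly sparse signals, the gap between message passing and optimal decoding was studied by the replica method in \cite{ZBK,HPGMD}. Hannak et al.\ \cite{HPGMD} observe numerically that it can disappear when many terminals share one support. That effect comes from easier detection of the support and involves no wave. Message passing for Markov random fields measured by one dense matrix is analyzed in \cite{MRB}. There all positions share one effective noise level, so there is no front that could move.

In this paper, we answer the question for every stationary field of finite variance. No sparsity, linearity, Markov or mixing assumption is made. Theorem~\ref{converse} gives a lower bound $M(\rho,\sigma)$ on the error of all decoders. Theorem~\ref{main}, our main result, shows that MAMP reaches this bound from a bounded seed, with an explicit rate overhead that vanishes as the sensors become dense. Spreading a given measurement budget over more sensors therefore removes the loss of message passing. In Section~\ref{pulses} we determine the exact threshold for fields of random pulses, and show that the factor gained by the seed is unbounded.

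The proof minimizes a potential over a finite window and then slides the minimizer through the network. The idea of sliding a compactly supported subsolution is borrowed from reaction--diffusion equations \cite{AW}. The lower bound uses the replica formula for finitely many terminals. For one terminal this formula is due to \cite{RP,BMDK}, and for jointly sparse terminals it was predicted in \cite{ZBK,HPGMD}. Appendix~\ref{replica} proves the version that we need by the methods of \cite{RP,BMadapt}.

\section{Stationary Multi-terminal Sources and Their Potential}
Throughout, the law of $X$ is invariant under all translations of $\mZ^D$, with $\E X_0=0$ and $0<v=\E X_0^2<\infty$. We put
\begin{align*}
\omega^2=\max_{|j|_1=1}\E(X_j-X_0)^2,\qquad B_L=\{0,\dots,L-1\}^D .
\end{align*}
For example, a finite moving average of i.i.d.\ Bernoulli--Gaussian variables is such a field, and it is linearly correlated in the sense of \cite{H}. Logarithms are natural.

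A \emph{profile} is a finitely supported function $s:\mZ^D\to[0,\infty)$. It defines the observation $Y^s=(\sqrt{s_j}X_j+Z_j)_{j:s_j>0}$, where the $Z_j$ are independent standard Gaussian variables. Let
\begin{align*}
I(s)=I(X;Y^s),\qquad \mmse_i(s)=\E\big(X_i-\E[X_i|Y^s]\big)^2 .
\end{align*}
We use the following standard facts \cite{GSV,PV}. On profiles supported in a given finite set, $\mmse_i$ is continuous and non-increasing in every coordinate, and
\begin{align}\label{facts}
\frac{\partial I}{\partial s_i}=\frac12\mmse_i(s),\quad 0<\mmse_i(s)\le\min\Big\{v,\frac1{s_i}\Big\}.
\end{align}
The square root of $\mmse_i(s)$ is the distance in $L^2$ from $X_i$ to a subspace that does not depend on $i$. Hence
\begin{align}\label{triangle}
\sqrt{\mmse_j(s)}\le\sqrt{\mmse_i(s)}+\omega\quad\text{if }|i-j|_1\le1 .
\end{align}
For $u\ge0$, define
\begin{align*}
\mu(u)=\inf_{B\text{ finite}}\mmse_0(u\one_B),\qquad G(u)=\int_0^u\mu(r)\,dr .
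\end{align*}
The function $\mu$ is non-increasing, so $G$ is concave.

\begin{lemma}\label{info}
Every profile satisfies $2I(s)\ge\sum_iG(s_i)$. Moreover, $2I(u\one_{B_L})/|B_L|\to G(u)$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Integrating \eqref{facts} along the path $r\mapsto\min(s,r)$ gives
\begin{align*}
2I(s)=\int_0^\infty\sum_{i:s_i>r}\mmse_i(\min(s,r))\,dr .
\end{align*}
By monotonicity and stationarity each term is at least $\mu(r)$, which proves the first claim. For a fixed finite $B$, all but $o(|B_L|)$ sites $i\in B_L$ satisfy $i+B\subset B_L$. So the average of $\mmse_i(r\one_{B_L})$ over $B_L$ tends to $\mu(r)$, and the second claim follows by dominated convergence.
\end{proof}

The potential of the field at rate $\rho$ and the potential of a finite network are
\begin{align*}
U_\rho(u)&=G(u)+\sigma^2u-\rho\log u,\\
V(s)&=2I(s)+\sum_{i\in\Lambda}(\sigma^2s_i-\rho_i\log s_i),\quad s\in(0,\infty)^\Lambda .
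\end{align*}
Lemma~\ref{info} implies that
\begin{align}\label{VU}
V(s)\ge\sum_{i\in\Lambda}U_{\rho_i}(s_i).
\end{align}

\begin{definition}
For $\sigma>0$, let $u^*$ be the largest global minimizer of $U_\rho$ on $(0,\infty)$, and let $M(\rho,\sigma)=\mu(u^*)$.
\end{definition}
The minimizer exists because $U_\rho\to\infty$ at both ends. At $u^*$ the left derivative is at most $0$ and the right derivative is at least $0$. Since $G$ is concave, both vanish, and so
\begin{align}\label{fixed}
u^*=\frac{\rho}{\sigma^2+M(\rho,\sigma)} .
\end{align}

\section{Statement of the Results}
\subsection{Gaussian Measurement Matrices}
In the normalization \eqref{model}, MAMP starts from $\hat x_i^0=0$, $r_i^0=y_i$ and iterates
\begin{align*}
o_i^t&=\hat x_i^t+\rho_i^{-1}A_i^*r_i^t,\qquad \hat x_i^{t+1}=\eta_i^t(o^t),\\
r_i^{t+1}&=y_i-A_i\hat x_i^{t+1}+\rho_i^{-1}\langle\partial_i\eta_i^t(o^t)\rangle\,r_i^t .
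\end{align*}
The threshold function $\eta_i^t:\mR^\Lambda\to\mR$ acts on each of the $n$ snapshots separately, and $\langle\cdot\rangle$ is the average over snapshots. We use the known state evolution (SE) theorem.

\begin{thm}[\cite{H,GB}]\label{SEthm}
Let the $\eta_i^t$ be smooth and compactly supported. For all $i$ and $t$, $|x_i-\hat x_i^t|^2/n\to\psi_i^t$ in probability, where $\psi_i^0=v$, $s_i^t=\rho_i/(\sigma^2+\psi_i^t)$ and
\begin{align*}
\psi_i^{t+1}=\E\Big(X_i-\eta_i^t\big((X_j+Z_j/\sqrt{s_j^t})_{j\in\Lambda}\big)\Big)^2 .
\end{align*}
\end{thm}
For two terminals this is \cite[Thm.~1]{H}. In general it is \cite[Thm.~1]{GB} for a star graph with one leaf per terminal, after the change of variables of \cite{BM}. The estimates are bounded, so convergence also holds in mean.

Smooth compactly supported functions are dense in $L^2$, and $\mmse_i$ is continuous. Hence, by approximating conditional expectations, MAMP follows any finite number of steps of the recursion
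\begin{align}\label{SE}
\psi_i^0=v,\quad s_i^t=\frac{\rho_i}{\sigma^2+\psi_i^t},\quad\psi_i^{t+1}=\mmse_i(s^t)
\end{align}
to any desired accuracy. By monotonicity, no choice of threshold functions does better. From now on, the error of MAMP means the sequence $\psi^t$ in \eqref{SE}.

The benchmark is the average error of the optimal decoder,
\begin{align*}
\MMSE_\Lambda=\liminf_{n\to\infty}\frac1{n|\Lambda|}\sum_{i\in\Lambda}\E\big|x_i-\E[x_i|y,A]\big|^2,
\end{align*}
where $y$ and $A$ collect the data of all terminals.

\begin{prop}\label{finite}
If $\sigma>0$, some global minimizer $s$ of $V$ satisfies $\MMSE_\Lambda\ge|\Lambda|^{-1}\sum_{i\in\Lambda}\mmse_i(s)$.
\end{prop}
The proof is in Appendix~\ref{replica}. In what follows $\Lambda$ is a cube $\{-K,\dots,K\}^D$.

\begin{thm}\label{converse}
Let $\sigma>0$. Suppose that the rates equal $\rho$ outside a fixed finite set and have fixed values on that set. Then
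$\liminf_{K\to\infty}\MMSE_\Lambda\ge M(\rho,\sigma)$.
\end{thm}
\begin{proof}
Let $s$ be the minimizer in Proposition~\ref{finite}. By \eqref{VU} and Lemma~\ref{info},
\begin{align*}
\sum_{i\in\Lambda}U_{\rho_i}(s_i)\le V(u^*\one_\Lambda)=|\Lambda|\big(U_\rho(u^*)+o(1)\big).
\end{align*}
The exceptional terms on the left are bounded below, and all other terms are at least $U_\rho(u^*)$. For $\epsilon>0$, the infimum of $U_\rho$ on $[u^*+\epsilon,\infty)$ is strictly larger than $U_\rho(u^*)$. So all but $o(|\Lambda|)$ sites have $\rho_i=\rho$ and $s_i<u^*+\epsilon$. At these sites $\partial_iV(s)=0$ gives
\begin{align*}
\mmse_i(s)=\frac{\rho}{s_i}-\sigma^2\ge\frac{\rho}{u^*+\epsilon}-\sigma^2 .
\end{align*}
Let $\epsilon\to0$ and use \eqref{fixed}.
\end{proof}

\subsection{Seeded Networks}
\begin{definition}
The \emph{$(\rho_1,L)$-seeded network} on a cube $\Lambda\supset B_L$ has rate $\rho_1+1$ on $B_L$ and rate $\rho_1$ elsewhere. A terminal $i$ is \emph{interior} if $i+\{-L,\dots,L\}^D\subset\Lambda$.
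\end{definition}
All matrices are still i.i.d.\ Gaussian. For fixed $L$ and $K\to\infty$, the average rate tends to $\rho_1$ and the fraction of interior terminals tends to one.

\begin{thm}\label{main}
Let $\sigma,\rho,\epsilon>0$ and $M=M(\rho,\sigma)$, and suppose that
\begin{align}\label{overhead}
\rho_1>\Big(1+\frac{\omega}{\sqrt{\sigma^2+M}}\Big)^2\rho .
\end{align}
There are $L$ and $t_0$, independent of $\Lambda$, such that in the $(\rho_1,L)$-seeded network
\begin{align*}
\psi_i^t\le M+\epsilon
\end{align*}
for every interior terminal $i$ and every $t\ge t_0+|i|_1$.
\end{thm}

\begin{remark}
The wave advances by at least one terminal per iteration, in every dimension $D$. By Theorem~\ref{converse}, a seed does not take the optimal decoder below $M$. Since \eqref{SE} is monotone in $\sigma$, the same bound holds for MAMP when the actual noise is smaller than $\sigma$, or absent.
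\end{remark}

The proof has two steps, and both are valid for all $\sigma\ge0$. The first constructs a finitely supported profile that sustains itself without help from outside its support.

\begin{lemma}\label{droplet}
Let $\rho,S>0$ and $B=B_L$. There are a profile $\bar s\in(0,S]^B$ and a site $b\in B$ such that
\begin{align}
&\bar s_j\big(\sigma^2+\mmse_j(\bar s)\big)\le\rho\quad\text{for all }j\in B,\label{sub}\\
&U_\rho(\bar s_b)\le\frac{2I(S\one_B)}{|B|}+\sigma^2S-\rho\log S.\label{height}
\end{align}
\end{lemma}
\begin{proof}
Consider $V$ for the network $B$ with constant rate $\rho$. On $(0,S]^B$ it tends to infinity when any coordinate tends to zero, so it has a minimizer $\bar s$. Every coordinate can be decreased, so $\partial_jV(\bar s)\le0$, which is \eqref{sub}. By \eqref{VU}, $\sum_{j\in B}U_\rho(\bar s_j)\le V(\bar s)\le V(S\one_B)$. Let $b$ be the index of the smallest term.
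\end{proof}

The second step shows that a small excess of rate lets this profile move.

\begin{lemma}\label{slide}
Let $\bar s\in(0,S]^{B_L}$ satisfy \eqref{sub}, let $b\in B_L$, and let
\begin{align}\label{excess}
\sqrt{\rho_1}\ge\sqrt\rho+\omega\sqrt S .
\end{align}
There is $t_0$, independent of $\Lambda$, such that in the $(\rho_1,L)$-seeded network $\psi_i^t\le\rho/\bar s_b-\sigma^2$ for all interior $i$ and all $t\ge t_0+|i|_1$.
\end{lemma}
\begin{proof}
Write $B=B_L$. For $j\in B$, \eqref{facts} and \eqref{SE} give $1/s_j^{t+1}\le(\sigma^2+1/s_j^t)/(1+\rho_1)$. Therefore
\begin{align*}
\frac1{s_j^t}\le\frac{\sigma^2}{\rho_1}+\frac{\sigma^2+v}{(1+\rho_1)^t}.
\end{align*}
By \eqref{sub}, $1/\bar s_j>\sigma^2/\rho\ge\sigma^2/\rho_1$. So $s^{t_1}\ge\bar s$ at a time $t_1$ that does not depend on $\Lambda$.

Call $z\in\mZ^D$ admissible if $B+z\subset\Lambda$, and define the translate $\bar s^{(z)}$ by $\bar s^{(z)}_{j+z}=\bar s_j$. We claim that for admissible $z,z'$ with $|z-z'|_1\le1$,
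\begin{align}\label{step}
s^t\ge\bar s^{(z)}\quad\Longrightarrow\quad s^{t+1}\ge\bar s^{(z')} .
\end{align}
Let $j\in B$. Monotonicity, stationarity and \eqref{triangle} give
\begin{align*}
\psi^{t+1}_{j+z'}&\le\mmse_{j+z'}(\bar s^{(z)})=\mmse_{j+z'-z}(\bar s)\\
&\le\Big(\sqrt{\mmse_j(\bar s)}+\omega\Big)^2 .
\end{align*}
By the triangle inequality in the plane, \eqref{sub} and \eqref{excess},
\begin{align*}
\sqrt{\bar s_j(\sigma^2+\psi^{t+1}_{j+z'})}
&\le\sqrt{\bar s_j(\sigma^2+\mmse_j(\bar s))}+\omega\sqrt{\bar s_j}\\
&\le\sqrt\rho+\omega\sqrt S\le\sqrt{\rho_1}.
\end{align*}
All rates are at least $\rho_1$, so $s^{t+1}_{j+z'}\ge\bar s_j$. This proves \eqref{step}.

The admissible vectors form a cube containing $0$. Hence $s^t\ge\bar s^{(z)}$ for every admissible $z$ and all $t\ge t_1+|z|_1$. If $i$ is interior, then $z=i-b$ is admissible, and for these $t$
\begin{align*}
\psi_i^{t+1}\le\mmse_b(\bar s)\le\rho/\bar s_b-\sigma^2 .
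\end{align*}
Take $t_0=t_1+DL+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $S=u^*$. By \eqref{fixed}, assumption \eqref{overhead} says that $\sqrt{\rho_1}>\sqrt\rho+\omega\sqrt S$. Choose $\rho'>\rho$ so close to $\rho$ that
\begin{align*}
\sqrt{\rho_1}\ge\sqrt{\rho'}+\omega\sqrt S,\qquad\rho'/S-\sigma^2<M+\epsilon .
\end{align*}
Since $U_{\rho'}(u)=U_\rho(u)-(\rho'-\rho)\log u$, the point $S$ is the unique minimizer of $U_{\rho'}$ on $(0,S]$. Apply Lemma~\ref{droplet} with rate $\rho'$. By Lemma~\ref{info}, the right side of \eqref{height} tends to $U_{\rho'}(S)$ as $L\to\infty$. The function $U_{\rho'}$ is continuous and tends to infinity at $0$, so $\bar s_b\to S$. Fix $L$ with $\rho'/\bar s_b-\sigma^2\le M+\epsilon$ and apply Lemma~\ref{slide}.
\end{proof}

\begin{cor}[Dense networks]\label{dense}
Let $(X(p))_{p\in\mR^D}$ be a centered, stationary, mean square continuous field with positive finite variance, and let $X_i=X(hi)$. For all $\sigma,\delta>0$ there is $h_0>0$ with the following property. For all $h\le h_0$, all $\rho,\epsilon>0$ and all sufficiently large $\Lambda$, there is a seeded network of average rate at most $(1+\delta)\rho$ in which the average error of MAMP exceeds that of the optimal decoder at constant rate $\rho$ by at most $\epsilon$.
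\end{cor}
\begin{proof}
As $h\to0$ we have $\omega\to0$, so $(1+\omega/\sigma)^2<1+\delta/2$ for small $h$. Apply Theorem~\ref{main} with $\rho_1=(1+\delta/2)\rho$ and compare with Theorem~\ref{converse}. The terminals that are not interior have error at most $v$, and they and the seed form a vanishing fraction of $\Lambda$.
\end{proof}

\begin{remark}
The decoder can be local. The proof of Lemma~\ref{slide} estimates each $X_i$ only from observations within $\ell_\infty$ distance $L$ of $i$. So Theorem~\ref{main} still holds when $\eta_i^t$ is the conditional expectation given those coordinates. Each threshold function then has at most $(2L+1)^D$ arguments, whatever the values of $n$ and $K$. We make no claim on how its cost grows with $L$.
\end{remark}

\begin{remark}
Both strong correlation and translation invariance matter. For an i.i.d.\ field, \eqref{SE} splits into independent recursions and the seed has no effect outside $B_L$. Now take wide smooth bumps with independent amplitudes at \emph{fixed} disjoint positions. Neighboring terminals are nearly equal, but \eqref{SE} again splits, with one block per bump, and no wave passes between blocks. This field is not invariant under unit shifts.
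\end{remark}

\section{Fields of Random Pulses}\label{pulses}
\subsection{Signal Model}
Let $g\ne0$ be a $C^1$ function on $\mR^D$ supported in $[-1,1]^D$. Let $\{\xi_j\}$ be a Poisson process of intensity $\nu$, let the $a_j$ be independent standard Gaussian amplitudes, and put
\begin{align*}
X(p)=\sum_ja_j\,g(p-\xi_j),\qquad X_i=X(hi),\quad 0<h\le1 .
\end{align*}
This is a continuous space version of the linearly correlated Bernoulli--Gaussian source of \cite{H}. By Campbell's formula,
\begin{align*}
v=\nu\|g\|_2^2,\qquad\omega\le h\sqrt\nu\,\|\nabla g\|_2 .
\end{align*}
We give each terminal the rate $Rh^D$. Then $R$ is the number of measurements per snapshot and unit volume, and changing $h$ only redistributes a fixed budget. Each pulse has one amplitude and $D$ coordinates, so the rate of innovation \cite{VMB} of the field is
\begin{align*}
d=(D+1)\nu .
\end{align*}

\subsection{Performance without a Seed}
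Density alone does not close the gap.

\begin{prop}\label{noseed}
There are $c,\nu_0>0$, depending only on $g$ and $D$, with the following property. If $\nu\le\nu_0$ and all terminals have rate $Rh^D$ with $R\le c\,\nu\log(1/\nu)$, then $\psi_i^t\ge v/4$ for all $i,t,\Lambda$, all $h\le1$ and all $\sigma\ge0$.
\end{prop}
\begin{proof}
Put $C_0=3^D\|g\|_\infty^2$, $\gamma=\log(1/\nu)/(9C_0)$ and $u=\gamma h^D$. We show that $\mu(u)\ge v/4$ for small $\nu$. This suffices: if $R\le\gamma v/4$, then $\psi^t\ge v/4$ implies $s^t\le u$, which implies $\psi^{t+1}\ge\mu(u)$.

Reveal all pulses with centers outside $Q=[-1,1]^D$. Let $F$ be the vector of samples of the sum of the other pulses, at the finitely many sites that they can reach. Then $X_0=F_0$, and $\mu(u)$ is at least the least risk of estimating $F_0$ from $Y=\sqrt uF+Z$. The number of centers in $Q$ is Poisson with mean $\alpha=2^D\nu$. Let $\E_1$ denote expectation given exactly one pulse, whose amplitude we call $a$. Let
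\begin{align*}
\mathcal L=\exp\big(u|F|^2/2+\sqrt u\,\langle F,Z\rangle\big)
\end{align*}
be the likelihood ratio of that pulse against no pulse. Keeping only the cases of zero and one pulse, the risk of any estimator $f=f(Y)$ is at least
\begin{align*}
e^{-\alpha}\,\E_1\Big[\frac{f^2}{\mathcal L}+\alpha(f-F_0)^2\Big]\ge e^{-\alpha}\,\E_1\frac{\alpha F_0^2}{1+\alpha\mathcal L},
\end{align*}
where we minimized pointwise over $f$. We have $\alpha\E_1F_0^2=v$ and $u|F|^2\le C_0\gamma a^2$. On the event $\{|a|\le3,\ \langle F,Z\rangle\le0\}$ this gives $\mathcal L\le\nu^{-1/2}$. Since $\E[a^2;|a|\le3]>0.9$ and $Z$ is symmetric, the risk is at least $0.45\,e^{-\alpha}v/(1+2^D\sqrt\nu)$. This exceeds $v/4$ for small $\nu$.
\end{proof}

\subsection{Performance with a Seed}
\begin{thm}\label{threshold}
Fix $g$ and $\nu$.

(a) Let $R>d$ and $0<\beta<1$. There are $\ell,h_0,C>0$ such that, for all $h\le h_0$ and $\sigma\ge0$, the $(Rh^D,\lceil\ell/h\rceil)$-seeded network satisfies
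\begin{align*}
\psi_i^t\le C(\sigma^2+h^2)^\beta
\end{align*}
for all interior $i$ and $t\ge t_0+|i|_1$, with $t_0$ independent of $\Lambda$.

(b) Let $0<R<d$. There are $c,h_0>0$ such that $M(Rh^D,\sigma)\ge c$ for all $h\le h_0$ and all $\sigma>0$.
\end{thm}

\begin{remark}
The seed occupies a cube of fixed physical side $\ell$, independent of the spacing, the noise and the size of the network. By Theorem~\ref{converse}, part (b) applies to all decoders. For small $\nu$, Proposition~\ref{noseed} shows that the seed lowers the budget needed by MAMP by a factor at least of order $\log(1/\nu)$. Part (a) gives vanishing distortion as $h,\sigma\to0$; it does not assert exact recovery at a fixed spacing.
\end{remark}

We need two estimates on the information of the field. They are proved in Appendix~\ref{dimension}.

\begin{lemma}\label{bounds}
Let $0<d''<d<d'$. There are $\ell,h_0,C_1>0$ such that, for $h\le h_0$ and $B=B_{\lceil\ell/h\rceil}$,
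\begin{align}
2I(\gamma h^D\one_B)/|B|&\le h^D(d'\log\gamma+C_1),&&\gamma\ge1,\label{upper}\\
G(\gamma h^D)&\ge h^D(d''\log\gamma-C_1),&&\gamma>0.\label{lower}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{threshold}]
(a) Fix $R'\in(d,R)$. Choose $d''<d<d'<R'$ with $(R'-d')/(R'-d'')\ge\beta$, and take $\ell,h_0,C_1$ from Lemma~\ref{bounds}. Choose $c_0>0$ with $\sqrt{R'}+\sqrt{c_0\nu}\,\|\nabla g\|_2\le\sqrt R$, and let $\Gamma=c_0/(\sigma^2+h^2)$. If $\Gamma<1$, the claim follows from $\psi_i^t\le v$.

Otherwise apply Lemma~\ref{droplet} with $\rho=R'h^D$ and $S=\Gamma h^D$, and write $\bar s_b=\gamma h^D$. Inserting \eqref{upper} and \eqref{lower} into \eqref{height} gives
\begin{align*}
(R'-d'')\log\gamma\ge(R'-d')\log\Gamma-2C_1-c_0 .
\end{align*}
Hence $\gamma\ge c_1\Gamma^\beta$, with $c_1>0$ independent of $h$ and $\sigma$. The choice of $c_0$ ensures \eqref{excess} for $\rho_1=Rh^D$. Lemma~\ref{slide} now gives $\psi_i^t\le R'/\gamma\le C(\sigma^2+h^2)^\beta$.

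(b) Take $d''\in(R,d)$. Up to an additive constant, $h^{-D}U_{Rh^D}(\gamma h^D)$ equals
\begin{align*}
h^{-D}G(\gamma h^D)+\sigma^2\gamma-R\log\gamma .
\end{align*}
By \eqref{lower} this is at least $(d''-R)\log\gamma-C_1$. For $\sigma\le1$, its value at $\gamma=1$ is at most $v+1$. So $u^*\le C_2h^D$, with $C_2$ independent of $h$ and $\sigma$. By \eqref{fixed}, $M\ge R/C_2-\sigma^2$, which proves the claim for $\sigma$ below a fixed level. Increasing $\sigma$ adds an increasing function to $U_\rho$. This cannot increase $u^*$, and hence cannot decrease $M=\mu(u^*)$.
\end{proof}

\appendices
\section{The Optimal Decoder for Finitely Many Terminals}\label{replica}
We prove Proposition~\ref{finite}. Stationarity is not used here, and we number the terminals $1,\dots,k$.

For an integer vector $0\le l\le m$ and $\lambda\in[0,\infty)^k$, let $\cF=\cF(l,\lambda)$ be generated by the first $l_i$ rows of each $A_i$, the corresponding measurements, and the side observations
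\begin{align*}
ux_i+W_i(u),\qquad0\le u\le\lambda_i .
\end{align*}
The $W_i$ are independent standard Brownian motions in $\mR^n$. Put
\begin{gather*}
J(l,\lambda)=I(x;\cF),\qquad\Delta_i=x_i-\E[x_i|\cF],\\
E_i(l,\lambda)=\E|\Delta_i|^2/n .
\end{gather*}
Then $\partial J/\partial\lambda_i=nE_i/2$, and $E_i$ is continuous and non-increasing in $\lambda$. Let $\Phi(r)=\sigma^2r-1-\log(\sigma^2r)$. This function is convex and nonnegative, and
\begin{align}\label{legendre}
\log(1+E/\sigma^2)-rE\le\Phi(r),
\end{align}
with equality when $r=1/(\sigma^2+E)$. We will show that
\begin{align}\label{formula}
\frac{J(m,\lambda)}n\to f(\lambda):=\min_{s>0}\Big\{I(\lambda+s)+\sum_i\frac{\rho_i}2\Phi\Big(\frac{s_i}{\rho_i}\Big)\Big\}.
\end{align}
By \eqref{facts}, all minimizers satisfy $\rho_i/(\sigma^2+\E X_i^2)\le s_i\le\rho_i/\sigma^2$. At $\lambda=0$ the expression in braces is $V(s)/2$ plus a constant.

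\subsection{Reduction to a bounded source}
For square integrable random vectors $P_0,P_1$, let $P_t=(1-t)P_0+tP_1$. The gradient formula of \cite{PV} gives
\begin{align*}
\frac d{dt}I(P_t;P_t+Z)=\E\big\langle P_t-\E[P_t|P_t+Z],\,P_1-P_0\big\rangle .
\end{align*}
So the informations at $t=0$ and $t=1$ differ by at most $(\|P_0\|_{L^2}+\|P_1\|_{L^2})\|P_1-P_0\|_{L^2}$; see also \cite{WV}. Apply this conditionally on the matrices, and use $\E|A_ix_i|^2=m_i\E X_i^2$. It follows that both sides of \eqref{formula} are continuous in $X\in L^2$, uniformly in $n$.

Every source has the law of a measurable function of a standard Gaussian variable, and bounded Lipschitz functions are dense in $L^2$. In proving \eqref{formula} we may therefore assume that $X$ is a bounded Lipschitz function of a standard Gaussian variable. Below, $\lambda$ stays in a fixed bounded box, and constants $C$ do not depend on $n$, $l$ or $\lambda$.

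\subsection{Concentration of the error}
Given the matrices, a sufficient statistic is $Hx+Z$, where $H$ consists of the observed rows of $A_i/\sigma$ and the blocks $\sqrt{\lambda_i}\,\mathrm{Id}$. The information density, whose mean is $J$, is
\begin{align*}
\imath=-\log\int e^{-\frac12|H(x-x')|^2-\langle Z,H(x-x')\rangle}\,\pp(dx').
\end{align*}
Regard it as a function of independent standard Gaussian variables: the entries of $Z$, the entries of $\sqrt nA_i$, and the variables that generate $x$. Since $|x-x'|\le C\sqrt n$, differentiation bounds the norm of its gradient by $C(1+\|H\|_{\rm op}^2)(\sqrt n+|Z|)$. The moments of $\|H\|_{\rm op}$ are bounded, so the Gaussian Poincar\'e inequality gives $\mathrm{Var}(\imath)\le Cn$.

Fix $i$ and vary only $u=\lambda_i$. Write $\Delta(u)$, $E(u)$ and $\imath(u)$ for the corresponding quantities. Girsanov's formula gives the pointwise identity \cite{VW}
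\begin{align*}
\imath(u+\tau)-\imath(u)=\frac12\int_u^{u+\tau}|\Delta(r)|^2dr+\int_u^{u+\tau}\langle\Delta,dW_i\rangle .
\end{align*}
For $\tau\le1$ the stochastic integral has variance at most $Cn$, and therefore so does the first integral. For $u\le r\le u+\tau$, orthogonality gives $\E|\Delta(r)-\Delta(u)|^2\le n(E(u)-E(u+\tau))$. Comparing $|\Delta(u)|^2$ with its average over $[u,u+\tau]$, we get
\begin{align*}
\E\Big|\frac{|\Delta(u)|^2}n-E(u)\Big|\le\frac C{\tau\sqrt n}+C\sqrt{E(u)-E(u+\tau)} .
\end{align*}
Since $E$ is bounded and monotone, the last term has integral $O(\sqrt\tau)$ over a bounded interval.

Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $\cF$. The filtering equation for $\E[x_i|\cF]$ has diffusion matrix $\mathrm{Cov}(x_i|\cF)$, so
\begin{align*}
\E\langle\Delta,\Delta'\rangle^2=\E\|\mathrm{Cov}(x_i|\cF)\|_F^2=-n\,\frac{dE}{du} .
\end{align*}
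This has integral at most $Cn$. Taking $\tau=n^{-1/3}$, we conclude that
\begin{align*}
\delta:=\E\Big|\frac{|\Delta|^2}n-E\Big|+\frac{\E|\langle\Delta,\Delta'\rangle|}n
\end{align*}
has integral $O(n^{-1/6})$ over the box, uniformly in $i$ and $l$.

\subsection{The information in one measurement}
Let $l+\one_i$ denote one more measurement at terminal $i$, and define $\kappa_i(l,\lambda)$ by
\begin{align}\label{increment}
J(l+\one_i,\lambda)-J(l,\lambda)=\frac12\log\Big(1+\frac{E}{\sigma^2}\Big)-\kappa_i(l,\lambda),
\end{align}
where $E=E_i(l,\lambda)$. Let $a$ be the new row and $w$ its noise. Let $p$ be the density of $\langle a,\Delta\rangle+\sigma w$ given $a$ and $\cF$, and let $q$ be the density of $\mathsf N(0,\sigma^2+E)$. The variable $\langle a,\Delta\rangle+\sigma w$ has second moment $\sigma^2+E$, so
\begin{align*}
\kappa_i=\E\int\Big(p\log\frac pq-p+q\Big)dy\ge0 .
\end{align*}
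With $\chi(r)=(2\pi(2\sigma^2+r))^{-1/2}$, averaging over $a$ gives
\begin{align*}
\E\int(p-q)^2dy={}&\E\chi\Big(\frac{|\Delta-\Delta'|^2}n\Big)-2\E\chi\Big(E+\frac{|\Delta|^2}n\Big)\\
&+\chi(2E).
\end{align*}
This is at most $C\delta$, because $\chi$ is Lipschitz on $[0,\infty)$.

Let $T\ge1$. On $|y|\le T$, bound the integrand of $\kappa_i$ by $(p-q)^2/q$. On $|y|>T$, bound it by $C(1+y^2)p+q$, using $p\le(2\pi\sigma^2)^{-1/2}$. The densities $\E p$ and $q$ have bounded fourth moments. Therefore
\begin{align*}
\kappa_i\le Ce^{T^2/(2\sigma^2)}\delta+C/T^2 .
\end{align*}
Integrating over the box, and letting $n\to\infty$ and then $T\to\infty$, gives
\begin{align}\label{small}
\max_{i,l}\int\kappa_i(l,\lambda)\,d\lambda\to0 .
\end{align}

\subsection{Interpolation}
Fix $0<\epsilon<1$. Start from $(l^0,\lambda^0)=(m,\lambda+\zeta)$, where the parameter $\zeta$ will be averaged uniformly over $[0,\epsilon]^k$. Remove the measurements one at a time in a fixed order. If step $j$ removes a measurement of terminal $i$, increase $\lambda_i$ by $r_j/n$. By \eqref{increment},
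\begin{multline}\label{telescope}
J(l^{j-1},\lambda^{j-1})-J(l^j,\lambda^j)\\
=\frac12\log\Big(1+\frac{E}{\sigma^2}\Big)-\frac{r_j}2\tilde E-\kappa_i(l^j,\lambda^{j-1}),
\end{multline}
where $E=E_i(l^j,\lambda^{j-1})$ and $E_i(l^j,\lambda^j)\le\tilde E\le E$. After $N=\sum_im_i$ steps we reach $J(0,\lambda^N)=nI(\lambda^N)$.

For the upper bound, let $s$ be a minimizer in \eqref{formula} and take $r_j=s_i/\rho_i$. By \eqref{legendre}, each difference \eqref{telescope} is at most $\Phi(r_j)/2+r_j(E-E_i(l^j,\lambda^j))/2$. The last term compares a bounded function of $\zeta$ with its shift by $r_j/n$, so its average is $O(1/(n\epsilon))$. Hence the average of $J(m,\lambda+\zeta)/n$ is at most $f(\lambda)+C\epsilon+o(1)$.

For the lower bound, take $r_j=1/(\sigma^2+E)$. The path stays in a fixed box, and each difference \eqref{telescope} is at least $\Phi(r_j)/2-\kappa_i(l^j,\lambda^{j-1})$. Let $s_i$ be $\rho_i$ times the mean of the $r_j$ used at terminal $i$. Then $\lambda^N\ge\lambda+s$, and convexity of $\Phi$ gives
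\begin{align*}
J(m,\lambda+\zeta)\ge nf(\lambda)-\sum_{j=1}^N\kappa_{i(j)}(l^j,\lambda^{j-1}),
\end{align*}
where $i(j)$ is the terminal of step $j$. The map $\lambda^{j-1}\mapsto\lambda^j$ changes one coordinate, by adding a function that is non-decreasing in that coordinate. By Fubini's theorem, the preimage of a set under this map has at most the volume of the set. So every $\lambda^j$ has density at most $\epsilon^{-k}$, and \eqref{small} shows that the last sum has average $o(n)$.

Finally, $|J(m,\lambda+\zeta)-J(m,\lambda)|\le Cn\epsilon$. Letting $\epsilon\to0$ proves \eqref{formula}.

\subsection{From information to error}
Return to the original source. For $t>0$, monotonicity of $E_i$ gives
\begin{align*}
\frac12\sum_iE_i(m,0)\ge\frac{J(m,t\one)-J(m,0)}{nt}.
\end{align*}
Let $s(t)$ be a minimizer in \eqref{formula} for $\lambda=t\one$. Using it as a trial point for $f(0)$,
\begin{align*}
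f(t\one)-f(0)&\ge I(s(t)+t\one)-I(s(t))\\
&\ge\frac t2\sum_i\mmse_i(s(t)+t\one).
\end{align*}
Thus $\liminf_n\sum_iE_i(m,0)\ge\sum_i\mmse_i(s(t)+t\one)$. The points $s(t)$ lie in a compact subset of $(0,\infty)^k$. Along a sequence $t\to0$ they converge to a minimizer of $V$, and continuity of $\mmse_i$ proves Proposition~\ref{finite}.

\section{Information in a Field of Random Pulses}\label{dimension}
We prove Lemma~\ref{bounds}. Constants may depend on $g,\nu,D,\ell$, and in the second part on $\epsilon$, but not on $h$ or $\gamma$.

\subsection{The upper bound}
The sensors in $B$ lie in $[0,\ell]^D$, and $\ell^D\le h^D|B|\le(\ell+1)^D$. They see only the $N$ pulses with centers in $[-1,\ell+1]^D$, where $\E N=\nu(\ell+2)^D$. List these pulses in random order and round their $(D+1)N$ parameters to multiples of $\gamma^{-1/2}$. The resulting list $\hat\theta$ has entropy at most $\frac12d(\ell+2)^D\log\gamma+C$.

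Since $g$ is bounded and Lipschitz, the field $\hat X$ built from $\hat\theta$ satisfies $|X_i-\hat X_i|\le C\gamma^{-1/2}\sum_{j\le N}(1+|a_j|)$ on $B$. So $\E(X_i-\hat X_i)^2\le C/\gamma$. Conditioning on $\hat\theta$ gives
\begin{align*}
2I(\gamma h^D\one_B)&\le2H(\hat\theta)+\gamma h^D\sum_{i\in B}\E(X_i-\hat X_i)^2\\
&\le d(\ell+2)^D\log\gamma+C .
\end{align*}
This proves \eqref{upper} whenever $d(1+2/\ell)^D\le d'$.

\subsection{The lower bound}
As $G\ge0$, we may assume $\gamma\ge1$. Tile $\mZ^D$ by translates of $B_{L'}$, where $L'=\lceil(\ell+2)/h\rceil$. Call $[1,\ell+1]^D$ the core of the first tile, and define the other cores by translation. A pulse centered in a core is seen only by the sensors of its own tile.

Reveal all pulses centered outside the cores. This can only decrease the mutual information, and it makes the tiles independent. By Lemma~\ref{info} and $hL'\le\ell+3$,
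\begin{align}\label{tiles}
G(\gamma h^D)\ge\frac{2h^D}{(\ell+3)^D}\,I\big(F_h(\theta);\sqrt\gamma F_h(\theta)+Z\big).
\end{align}
Here $\theta=(a_j,\xi_j)_{j\le N}$ lists the pulses of the first core in random order, and
\begin{align*}
F_h(\theta)=\Big(h^{D/2}\sum_{j\le N}a_jg(hi-\xi_j)\Big)_{i\in B_{L'}} .
\end{align*}

Fix $N\ge1$ and let $p=(D+1)N$. Given $N$, the vector $\theta$ has a bounded density on $\mR^p$. Call $\theta_0$ regular if its amplitudes are nonzero and its centers are distinct interior points of the core. Almost every $\theta$ is regular.

At a regular point, the $p$ functions $g(\cdot-\xi_j)$ and $-a_j\partial_rg(\cdot-\xi_j)$ are linearly independent in $L^2(\mR^D)$. Indeed, the Fourier transform of a linear combination of them is $\hat g$ times an exponential polynomial with distinct frequencies $\xi_j$ and coefficients of degree at most one. The function $\hat g$ is nonzero on an open set. If the combination vanishes, the exponential polynomial therefore vanishes identically, and so do its coefficients.

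Let $F_h'$ denote the Jacobian matrix. The entries of $F_h'(\theta_0)^*F_h'(\theta)$ are Riemann sums for the inner products of the functions above. They converge as $h\to0$, uniformly for $\theta$ near $\theta_0$. Hence there are an open cube $Q\ni\theta_0$ and $c>0$ such that, for all small $h$,
\begin{align*}
\langle F_h'(\theta_0)z,F_h'(\theta)z\rangle\ge c|z|^2,\qquad\theta\in Q,\ z\in\mR^p,
\end{align*}
and $\|F_h'(\theta_0)\|_{\rm op}\le C$. Let $\Pi_h$ be the orthogonal projection onto the $p$-dimensional range of $F_h'(\theta_0)$. Integration along segments gives
\begin{align*}
|\Pi_hF_h(\theta)-\Pi_hF_h(\theta')|\ge(c/C)|\theta-\theta'|,\qquad\theta,\theta'\in Q .
\end{align*}
So, given that $\theta$ lies in a fixed subset of $Q$ of positive probability, $\Pi_hF_h(\theta)$ has a density bounded uniformly in small $h$. Its differential entropy is then bounded below. Projecting the observation by $\Pi_h$ shows that the conditional mutual information is at least $\frac p2\log\gamma-C$.

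Countably many such cubes cover the regular points, over all $N\ge1$. Also $\E[(D+1)N]=d\ell^D$. For $\epsilon>0$ we can therefore choose finitely many disjoint events $\mathcal A_r$ of the kind just described, with dimensions $p_r$, such that $\sum_r\pp(\mathcal A_r)p_r\ge(1-\epsilon)d\ell^D$. Revealing which event occurs, if any, can only decrease the information in \eqref{tiles}. So for all small $h$,
\begin{align*}
G(\gamma h^D)\ge h^D\Big((1-\epsilon)\,d\,\frac{\ell^D}{(\ell+3)^D}\log\gamma-C\Big).
\end{align*}
Taking $\ell$ large and $\epsilon$ small proves \eqref{lower}.
\end{document}
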